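# A Short Proof of the Estimation Rate Under the High-Dimensional Graph Convolutional Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional regression predicts the label of a node from the aggregated features of its neighbors. Chen et al. (2024) showed that, on an Erdős–Rényi graph, the $\ell_1$-penalized logistic estimator in this model has squared error of order $s\log d/n$. Because aggregation makes the observations dependent, their proof needs a long empirical process argument and several random matrix estimates. We give a short, self-contained proof. We bound the curvature of the loss from below by an average of terms $1-\cos(\cdot)$. A characteristic function controls this average in one direction, and Maurey's sampling argument extends the bound to all relevant directions. Hoeffding's inequality is the only concentration result that the proof quotes. The argument also weakens the sparsity condition to $s\log d=o(n)$, and it treats directed and undirected graphs together.

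## 1 Introduction

In social, citation and biological networks, the class of a node often depends on the features of its neighbors. The graph convolutional regression (GCR) model of Chen et al. [1] describes this effect by a sparse logistic regression on aggregated features. Their main theorem states that the Lasso estimator attains the rate known for independent data, although each feature vector enters many observations. This paper concerns the proof of that theorem. The relevant earlier work falls into three groups.

First, analyses of convolutional designs. The proof in [1], the only one we know of, adapts the restricted strong convexity argument of Negahban et al. [2]. Its curvature bound uses bounded differences, symmetrization, contraction, the sharp sub-Gaussian constant of a Bernoulli variable, and peeling. Its gradient bound uses the Hanson–Wright inequality, a sharp spectral norm bound for random matrices, and a variance calculation for $\|A^\top A\|_F^2$. Wang et al. [3] later studied a linear version of the model under squared loss.

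Second, logistic regression with peer effects [4, 5]. There the dependence enters through a Markov random field on the labels, so the difficulty of an aggregated design does not arise.

Third, lower bounds for random designs. Oliveira [6] and Lecué and Mendelson [7] obtain restricted eigenvalues from a lower bound on sparse vectors and an upper bound on column norms; see also [8]. These are the closest arguments to ours. They concern quadratic forms, and their probabilistic estimates assume independent rows.

We carry the last approach over to the GCR model by working with the function

$$
F(v)=\frac1n\sum_{i=1}^n\bigl\{1-\cos(Z_i^\top v)\bigr\},\tag{1}
$$

where $Z_i$ is the aggregated feature vector of node $i$. Its summands are bounded and Lipschitz, and they give a lower bound on the curvature of the logistic loss. Their conditional means are determined by a characteristic function, which factorizes over edges.

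This approach has three benefits. (1) It needs no symmetrization, contraction or peeling. (2) A bound on the maximum degree replaces all the random matrix estimates. (3) It proves a stronger statement, in which the sparsity condition does not involve the edge probability.

## 2 Graph Convolutional Regression Model

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of an Erdős–Rényi (ER) graph with parameter $p$. Its off-diagonal entries are $\mathrm{Ber}(p)$. Either they are all independent, or $A$ is symmetric and those above the diagonal are independent. The diagonal may be all zeros, all ones, or further independent $\mathrm{Ber}(p)$ variables. The feature matrix $X\in\mathbb R^{n\times d}$, $d\ge2$, has rows $X_k^\top$ and is independent of $A$.

### 2.1 Related Work: Tools Used in the Proof

Each tool we use has a precedent. Conditioning on $X$ to obtain independent rows is the starting point of [1]. The cone argument and the removal of observations with a large linear predictor follow [2], and we use the former in a gradient form similar to [9]. The Gaussian linearization in Lemma B.1 is that of Hsu, Kakade and Zhang [10]. Lemma B.2 uses Maurey's empirical method [11], in the spirit of [6] and [7, Lemma 2.7]. Proving anti-concentration through characteristic functions goes back to Esseen [12], and passing to an off-diagonal block is a standard device for symmetric random matrices [13]. Our contribution is to combine these ideas through (1). We prove everything that we need from them.

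### 2.2 High-Dimensional Graph Convolutional Logistic Regression Model

The theorem of [1] concerns two classes and one convolution layer. Put $Z=AX/\sqrt{np}$, with rows $Z_i^\top$, and $\psi(x)=\log(1+e^x)$. Given $(A,X)$, the labels $Y_i\in\{0,1\}$ are independent and

$$
\mathbb P(Y_i=1\mid A,X)=\psi'(Z_i^\top\beta^{(0)}).
$$

Let $s\ge1$ and $B>0$ be such that $\|\beta^{(0)}\|_0\le s$ and $\|\beta^{(0)}\|_2\le B$.

**Parameter estimation.** The estimator $\hat\beta$ is any minimizer of $L_n(\beta)+\lambda\|\beta\|_1$, where

$$
L_n(\beta)=\frac1n\sum_{i=1}^n\bigl\{\psi(Z_i^\top\beta)-Y_iZ_i^\top\beta\bigr\}.
$$

We divide the loss by $n$, as in the proof in [1]. Since $L_n\ge0$, a minimizer exists for every $\lambda>0$.

## 3 Theoretical Properties

The quantities $p,d,s$ may vary with $n$, while $\sigma,\kappa,B$ are fixed.

**Assumption 3.1 (Features).** The vectors $X_k$ are independent, and $\mathbb E\exp(y^\top X_k)\le\exp(\sigma^2\|y\|_2^2/2)$ for all $y\in\mathbb R^d$. The covariance matrix of each $X_k$ has smallest eigenvalue at least $\kappa>0$.

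**Assumption 3.2 (Network connectivity).** $np/\log n\to\infty$ and $p\log d\to0$.

**Assumption 3.3 (Sparsity).** $s\log d/n\to0$.

The first two assumptions are those of [1]. In place of the third, [1] requires

$$
\frac{s\log^2d}{n}\,\Psi(p)\to0,\qquad \Psi(p)=\frac{1-2p}{4p\log((1-p)/p)}.\tag{2}
$$

Assumption 3.2 forces $p\to0$ and hence $\Psi(p)\to\infty$, so (2) implies Assumption 3.3. The following result therefore contains the main theorem of [1].

**Theorem 3.4.** *Suppose Assumptions 3.1–3.3 hold. Fix $a\ge6$ and take $\lambda=\lambda_0:=a\sigma\sqrt{\log d/n}$. There are positive constants $c=c(a,\sigma,\kappa,B)$ and $c_0=c_0(\sigma,\kappa)$ such that, for all large $n$, with probability at least $1-g(n,p,d)$ every minimizer satisfies*

$$
\|\hat\beta-\beta^{(0)}\|_2^2\le c\,\frac{s\log d}{n},
$$

*where*

$$
g(n,p,d)=2d^{\,1-a^2/18}+4ne^{-np/3}+(d+1)e^{-1/(4p)}+e^{-c_0n}.
$$

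*In particular, $g(n,p,d)\to0$ as $n,d\to\infty$.*

The complete proof is in Appendices B and C.

**Remark 3.5.** Since $p\log d\to0$, the third term of $g$ is eventually below any fixed negative power of $d$. Thus $g$ obeys a bound of the form $c_1(d^{-c_2}+n^{-1}+ne^{-np/c_3})$, which is part of the failure probability in [1].

**Remark 3.6.** The constant in [1] also depends on $B$, through the level $T$ at which $|Z_i^\top\beta^{(0)}|$ is truncated. This dependence cannot be avoided. Fix $(n,p,d)$ and let $b\to\infty$. Each $\psi'(bZ_{i1})$ converges, so the laws of the data under $be_1$ and $2be_1$ approach each other in total variation. Under one of the two, any estimator then has error at least $b/2$ with probability at least $1/2-o(1)$.

**Remark 3.7.** Chen et al. leave open whether the dependence on $p$ in (2) is optimal. Theorem 3.4 shows that it can be removed. For example, when $d=n$ and $p=(\log n)^2/n$, condition (2) allows $s=o(\log n)$, whereas Assumption 3.3 allows $s=o(n/\log n)$. Appendix D treats unknown $p$ and unequal edge probabilities.

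## 4 Discussion

We have derived the GCR estimation rate from two facts about the design. The matrix $Z/\sqrt n$ is bounded in $d+1$ fixed directions, and $F$ is bounded below in any one direction with exponentially high probability. Two limitations remain. Firstly, as in [1], the theorem covers one convolution layer, and our use of the characteristic function relies on $Z$ being linear in $A$. Secondly, the theorem concerns a single domain, and we do not address the transfer learning rate conjectured in [1].

# Appendix

The Appendix contains (1) a list of notation, (2) the proof of the theorem, (3) the proofs of its lemmas, and (4) two extensions.

## A Notation Table

| Notation | Description |
|---|---|
| $e_1,\dots,e_d$ | standard basis of $\mathbb R^d$ |
| $S$ | support of $\beta^{(0)}$ |
| $u_S$ | restriction of a vector $u$ to $S$ |
| $F$ | the cosine average in (1) |
| $\eta$ | the constant $(1-e^{-\kappa/288})/12$ |
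| $\mathrm i$ | the imaginary unit |

## B Proof of Theorem 3.4

We use Hoeffding's inequality [14] in the following form. Let $U$ be a sum of independent variables that take values in intervals of lengths $\ell_i$. Then, for $t>0$, each of $\mathbb P(U-\mathbb EU\ge t)$ and $\mathbb P(U-\mathbb EU\le-t)$ is at most $\exp(-2t^2/\sum_i\ell_i^2)$.

Set $\eta=(1-e^{-\kappa/288})/12$. We need two lemmas about the design, which are proved in Appendix C.

**Lemma B.1.** *Let $\mathcal E_1$ be the event that*

$$
\|Zv\|_2\le3\sigma\sqrt n\,\|v\|_2\quad\text{for all }v\in\{e_1,\dots,e_d,\beta^{(0)}\}.
$$

*Then $\mathbb P(\mathcal E_1^c)\le4ne^{-np/3}+(d+1)e^{-1/(4p)}$.*

**Lemma B.2.** *For large $n$ there is an event $\mathcal E_2$ with $\mathbb P(\mathcal E_2^c)\le e^{-c_0n}$ such that, on $\mathcal E_1\cap\mathcal E_2$,*

$$
F(v)\ge2\eta\quad\text{whenever }\|v\|_2=1\text{ and }\|v\|_1\le4\sqrt s.
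$$

**Step 1: The gradient.** Write $z_i=Z_i^\top\beta^{(0)}$, and condition on $(A,X)$ in $\mathcal E_1$. The $j$th coordinate of $\nabla L_n(\beta^{(0)})$ is $n^{-1}\sum_iZ_{ij}\{\psi'(z_i)-Y_i\}$. Its summands are independent and centered, with ranges of length $|Z_{ij}|/n$. The squares of these lengths sum to at most $9\sigma^2/n$. By Hoeffding's inequality and a union bound,

$$
\|\nabla L_n(\beta^{(0)})\|_\infty\le\lambda_0/2\tag{3}
$$

fails with conditional probability at most $2d\exp\{-n\lambda_0^2/(18\sigma^2)\}=2d^{1-a^2/18}$.

Hence $\mathcal E_1$, $\mathcal E_2$ and (3) hold together with probability at least $1-g(n,p,d)$. We work on this event. The remaining steps are deterministic, and up to (5) they hold for every $\lambda\ge\lambda_0$.

**Step 2: The cone.** Let $u=\hat\beta-\beta^{(0)}$. By optimality, $-\nabla L_n(\hat\beta)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat\beta$. Therefore

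$$
\langle\nabla L_n(\hat\beta),u\rangle\le\lambda\bigl(\|\beta^{(0)}\|_1-\|\hat\beta\|_1\bigr)\le\lambda\bigl(\|u_S\|_1-\|u_{S^c}\|_1\bigr).
$$

Convexity of $L_n$ and (3) now give

$$
0\le\langle\nabla L_n(\hat\beta)-\nabla L_n(\beta^{(0)}),u\rangle\le\tfrac32\lambda\|u_S\|_1-\tfrac12\lambda\|u_{S^c}\|_1.
$$

It follows that $\|u\|_1\le4\|u_S\|_1\le4\sqrt s\,\|u\|_2$. If $u=0$, which is forced when $\beta^{(0)}=0$, we are done. Otherwise put $r=\|u\|_2$, $v=u/r$ and $t_i=Z_i^\top v$. Lemma B.2 gives $F(v)\ge2\eta$, and dividing the last display by $r$ gives

$$
\frac1n\sum_{i=1}^n\bigl\{\psi'(z_i+rt_i)-\psi'(z_i)\bigr\}t_i\le\tfrac32\lambda\sqrt s.\tag{4}
$$

**Step 3: The curvature.** Every summand in (4) is nonnegative, because $\psi'$ is increasing. Let $T=3\sigma B\sqrt{2/\eta}$ and $\mu=\min_{|x|\le T+1}\psi''(x)>0$. If $|z_i|\le T$, the $i$th summand is at least

$$
\mu\min(r|t_i|,1)\,|t_i|\ \ge\ \mu\min(r,1)\min(t_i^2,|t_i|)\ \ge\ \mu\min(r,1)\,(1-\cos t_i).
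$$

On $\mathcal E_1$ we have $\sum_iz_i^2\le9\sigma^2B^2n$, so at most $\eta n/2$ nodes have $|z_i|>T$. These nodes contribute at most $\eta$ to $F(v)$, and so the other nodes contribute at least $\eta$. Thus (4) implies

$$
\mu\eta\min(r,1)\le\tfrac32\lambda\sqrt s.\tag{5}
$$

For $\lambda=\lambda_0$ the right side tends to zero by Assumption 3.3. For large $n$ we therefore have $r<1$, and

$$
r^2\le\Bigl(\frac{3a\sigma}{2\mu\eta}\Bigr)^2\frac{s\log d}{n}.\qquad\blacksquare
$$

## C Proof of Additional Lemmas

### C.1 Proof of Lemma B.1

Any row or column sum $D$ of $A$ satisfies $\mathbb E2^D\le2(1+p)^{n-1}\le2e^{np}$. Hence $\mathbb P(D>2np)\le2(e/4)^{np}\le2e^{-np/3}$. So all these sums are at most $2np$, except with probability $4ne^{-np/3}$.

Fix such an $A$ and put $W=A/\sqrt{np}$. The matrix $WW^\top$ has nonnegative entries, row sums at most $4np$, and trace at most $2n$. Its eigenvalues $\nu_i$ therefore lie in $[0,4np]$ and sum to at most $2n$.

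For a fixed unit vector $v$, let $x=Xv/\sigma$. By Assumption 3.1, $\mathbb Ee^{y^\top x}\le e^{\|y\|_2^2/2}$ for all $y\in\mathbb R^n$. Let $G\sim N(0,I_n)$ be independent of $x$, and let $\theta=1/(8np)$. Then

$$
\mathbb Ee^{\theta\|Wx\|_2^2/2}=\mathbb Ee^{\sqrt\theta\,G^\top Wx}\le\mathbb Ee^{\theta\|W^\top G\|_2^2/2}=\prod_i(1-\theta\nu_i)^{-1/2}\le e^{2\theta n},
$$

where the last step uses $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$. By Markov's inequality,

$$
\mathbb P\bigl(\|Zv\|_2^2>9\sigma^2n\mid A\bigr)\le e^{-5\theta n/2}\le e^{-1/(4p)}.
$$

A union bound over the at most $d+1$ directions proves the lemma. $\blacksquare$

### C.2 Proof of Lemma B.2

We start from a bound for a single vector, which is proved in Appendix C.3.

**Lemma C.1.** *There is $c_0=c_0(\sigma,\kappa)>0$ such that, for large $n$, every fixed $w\in\mathbb R^d$ with $1/2\le\|w\|_2\le2$ satisfies $\mathbb P(F(w)<3\eta)\le2e^{-2c_0n}$.*

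Put $R=4\sqrt s$ and $m=\lceil R^2(4+9\sigma^2/\eta^2)\rceil=O(s)$. Consider all averages of $m$ vectors from $\{0,\pm Re_1,\dots,\pm Re_d\}$, with repetition allowed. Let $\mathcal N$ be the set of those averages whose Euclidean norm lies in $[1/2,2]$. This set is not random. Let $\mathcal E_2$ be the event that $F\ge3\eta$ on $\mathcal N$. By Lemma C.1 and Assumption 3.3, for large $n$,

$$
\mathbb P(\mathcal E_2^c)\le2(2d+1)^me^{-2c_0n}\le e^{-c_0n}.
$$

Now fix a realization in $\mathcal E_1\cap\mathcal E_2$ and a unit vector $v$ with $\|v\|_1\le R$. Let $\xi$ equal $R\,\mathrm{sign}(v_j)e_j$ with probability $|v_j|/R$ for each $j$, and $0$ with the remaining probability. Then $\mathbb E_\xi\xi=v$, $\|\xi\|_2\le R$ and $\|Z\xi\|_2\le3\sigma R\sqrt n$. Variances add, so the average $w$ of $m$ independent copies of $\xi$ satisfies

$$
\mathbb E_\xi\Bigl[4\|w-v\|_2^2+\frac{\|Z(w-v)\|_2^2}{n\eta^2}\Bigr]\le\frac{R^2}{m}\Bigl(4+\frac{9\sigma^2}{\eta^2}\Bigr)\le1.
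$$

Some value of $w$ therefore has $\|w-v\|_2\le1/2$ and $\|Z(w-v)\|_2\le\eta\sqrt n$. The first inequality places $w$ in $\mathcal N$. Since the cosine is 1-Lipschitz, the second inequality and Cauchy–Schwarz give

$$
F(v)\ge F(w)-\frac1n\|Z(w-v)\|_1\ge3\eta-\eta=2\eta.\qquad\blacksquare
$$

### C.3 Proof of Lemma C.1

Partition the nodes into two fixed sets $I$ and $J$, each of size at least $n/3$. Put $K^2=2048\sigma^4/\kappa$. By Assumption 3.2 we may suppose that $p\le1/2$ and $np\ge K^2$.

**Randomness of the features.** Let $x_k=X_k^\top w$. Assumption 3.1 gives $\mathbb Ex_k^2\ge\kappa/4$ and $\mathbb P(|x_k|>t)\le2e^{-t^2/(8\sigma^2)}$. Integrating this tail gives $\mathbb Ex_k^4\le256\sigma^4$. Hence

$$
\mathbb E\bigl[x_k^2\mathbf 1\{|x_k|\le K\}\bigr]\ge\frac\kappa4-\frac{256\sigma^4}{K^2}=\frac\kappa8.
$$

The variable

$$
V=\frac1n\sum_{k\in J}x_k^2\,\mathbf 1\{|x_k|\le K\}
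$$

thus has mean at least $\kappa/24$. By Hoeffding's inequality, $\mathbb P(V<\kappa/48)\le\exp\{-2n\kappa^2/(48K^2)^2\}$.

**Randomness of the edges.** Let $\mathcal F$ be generated by $X$ and the entries $A_{ik}$ with $i,k\in I$. In every version of the ER model, the entries $A_{ik}$ with $i\in I$ and $k\in J$ are independent of each other and of $\mathcal F$. For $i\in I$ we can write

$$
Z_i^\top w=b_i+\sum_{k\in J}A_{ik}\frac{x_k}{\sqrt{np}},
$$

where $b_i$ is $\mathcal F$-measurable. The variables $Z_i^\top w$, $i\in I$, are therefore independent given $\mathcal F$.

For $|t|\le1$ we have $1-\cos t\ge t^2/3$, and so

$$
|1-p+pe^{\mathrm it}|^2=1-2p(1-p)(1-\cos t)\le e^{-pt^2/3}.
$$

The conditional mean of $\cos(Z_i^\top w)$ is at most the modulus of the conditional characteristic function, which does not involve $b_i$. We apply the last display to the factors with $|x_k|\le K$ and bound the other factors by one:

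$$
\mathbb E\bigl[\cos(Z_i^\top w)\mid\mathcal F\bigr]\le\prod_{k\in J}\bigl|1-p+pe^{\mathrm ix_k/\sqrt{np}}\bigr|\le e^{-V/6}.\tag{6}
$$

On $\{V\ge\kappa/48\}$, the sum $n^{-1}\sum_{i\in I}\{1-\cos(Z_i^\top w)\}$ therefore has conditional mean at least $(1-e^{-\kappa/288})/3=4\eta$. Its terms are conditionally independent and lie in $[0,2/n]$, and the sum is at most $F(w)$. A second use of Hoeffding's inequality gives

$$
\mathbb P(F(w)<3\eta)\le\exp\{-2n\kappa^2/(48K^2)^2\}+\exp(-n\eta^2/2).
$$

The lemma follows with $c_0=\min\{\kappa^2/(48K^2)^2,\ \eta^2/4\}$. $\blacksquare$

## D Extension of Theorem 3.4 under Unknown or Unequal Edge Probabilities

**Unknown $p$.** Let $\hat p$ be the mean of the off-diagonal entries of $A$, and put $\rho=\sqrt{\hat p/p}$. The estimate $\hat p$ is an average of $N\ge n(n-1)/2$ independent $\mathrm{Ber}(p)$ variables. The Chernoff bound states that $\mathbb P(|\hat p-p|>\delta p)\le2e^{-Np\delta^2/3}$ for $0<\delta\le1$. Taking $\delta=n^{-1/2}$, we get $|\rho-1|\le n^{-1/2}\le1/2$, except with probability $2e^{-(n-1)p/6}$.

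Let $\tilde\beta$ be the estimator computed from $AX/\sqrt{n\hat p}=Z/\rho$ with penalty $2\lambda_0$. Then $\tilde\beta/\rho$ minimizes $L_n+\lambda\|\cdot\|_1$ with $\lambda=2\rho\lambda_0\in[\lambda_0,3\lambda_0]$. Since (5) holds simultaneously for all $\lambda\ge\lambda_0$, for large $n$,

$$
\|\tilde\beta-\beta^{(0)}\|_2\le\rho\,\|\tilde\beta/\rho-\beta^{(0)}\|_2+|\rho-1|B\le\frac92\sqrt{\frac{c\,s\log d}{n}}+\frac B{\sqrt n}.
$$

The rate is therefore unchanged.

If the labels are themselves generated from $Z/\rho$, the true coefficient relative to $Z$ is $\beta^{(0)}/\rho$. It has support $S$, it is fixed given $(A,X)$, and $\|Z\beta^{(0)}/\rho\|_2\le6\sigma B\sqrt n$ on $\mathcal E_1$. Steps 1–3 then apply with $2B$ in place of $B$, and they bound $\|\tilde\beta-\beta^{(0)}\|_2/\rho$ at the same rate.

**Unequal edge probabilities.** Suppose the edges are independent with probabilities in $[\alpha p,p]$ for a fixed $\alpha>0$. Lemma B.1 uses only the upper bound $p$. In (6), $e^{-V/6}$ becomes $e^{-\alpha V/6}$. With $\eta=(1-e^{-\alpha\kappa/288})/12$, the rest of the proof is unchanged, so Theorem 3.4 holds with constants that also depend on $\alpha$. By conditioning on the latent node variables, this covers stochastic block and graphon models whose edge probabilities lie in $[\alpha p,p]$, provided the graph and its latent variables are independent of $X$.
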